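\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\always}{\square}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\release}{\mathbin{\mathcal{R}}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\pro}{prob}
\DeclareMathOperator{\lab}{label}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\word}{word}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\poly}{poly}

\title{Computing and Approximating Progress of\\ Probabilistic Model Checking for All of LTL}
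\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The progress measure of Zhang and Van Breugel quantifies how far an unfinished search of a probabilistic system has come in verifying a property $\phi$. One minus the progress bounds the probability that $\phi$ is violated. Cormie-Bowins and Van Breugel computed the progress in time exponential in $\phi$ and polynomial in the search, provided that $\phi$ is a negation-free formula of linear temporal logic (LTL) and the search has not found a violation.

In this paper, we remove both conditions. For every LTL formula and every search with rational probabilities, we give a randomized algorithm that approximates one minus the progress within relative error $\varepsilon$. Its running time is $2^{O(|\phi|^2)}$ times a polynomial in $1/\varepsilon$ and the size of the search. We also compute the progress exactly, in time doubly exponential in $\phi$ and polynomial in the search. Deciding whether the progress is positive is shown to be PSPACE-complete under the two conditions, and EXPSPACE-complete as soon as either one is dropped.
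\end{abstract}

\section{Introduction}

A probabilistic model checker often exhausts its memory before it has seen the whole system. The transitions that it did explore still say something about the property $\phi$ being checked. Zhang and Van Breugel \cite{ZB11} turned this information into a number in $[0,1]$, the progress of the search. However the unexplored part behaves, the probability of violating $\phi$ is at most one minus the progress. In a successful verification effort this bound is small, so one wants to know it up to a small \emph{relative} error.

Cormie-Bowins and Van Breugel \cite{CB12} showed how to compute the progress if $\phi$ belongs to LTL$_+$, the negation-free fragment of LTL, and the search has not found a violation of $\phi$. They replace the unexplored part by a sink in which no atomic proposition holds, and compute the probability of $\phi$ in the resulting system. They left full LTL as an open problem and conjectured that computing progress is PSPACE-hard.

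With negation, no single continuation is the worst one for all explored paths. We therefore associate with each path a map that records its effect on all continuations at once. The progress is determined by the distribution of this map for a random path. There can be doubly exponentially many such maps, and a random path can be exponentially longer than the description of the search. Our main technical result is that the map can nevertheless be sampled approximately, without enumerating the maps and without generating the path.

We write $\|T\|$ for the size of a search $T$, whose probabilities are fractions written in binary. The paper contributes
\begin{enumerate}
\item
a characterization of progress for all linear-time properties and all searches, which yields an exact algorithm for all of LTL that takes time $2^{2^{O(|\phi|)}}\poly(\|T\|)$ (Theorems~\ref{thm:char} and~\ref{thm:exact});
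\item
the complexity of deciding whether the progress is positive. The problem is PSPACE-complete in the setting of \cite{CB12}, which proves the conjecture. It is EXPSPACE-complete if negation is allowed, and also if the search may have found a violation (Theorem~\ref{thm:hard});
\item
as its main result, a randomized algorithm for all of LTL and all searches that, with probability at least $1-\delta$, approximates one minus the progress within relative error $\varepsilon$. It takes time $2^{O(|\phi|^2)}\poly(\|T\|,1/\varepsilon,\log(1/\delta))$ (Theorem~\ref{thm:main}).
\end{enumerate}
The degrees of all polynomials in this paper are absolute constants.

\section{The Progress Measure}

We begin by recalling the notions that we need from \cite{ZB11,CB12}. For background on LTL and Markov chains, see \cite{BK08}.

\begin{definition}
A \emph{probabilistic transition system} (PTS) $\Sys$ has countably many states and transitions, an initial state $s_0$, and a finite set $\AP$ of atomic propositions. Each state $s$ has a label $\lab(s)$ in $\Sigma=2^{\AP}$. Each transition $t$ has a source, a target and a probability $\pro(t)\in(0,1]$. For each state, the probabilities of the outgoing transitions add up to one.
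\end{definition}

An execution path is an infinite sequence of consecutive transitions that starts in $s_0$. It satisfies a linear-time property $\phi\subseteq\Sigma^\omega$ if its trace, the sequence of labels of its states, belongs to $\phi$. The cylinder $B^e_\Sys$ consists of the execution paths with the finite prefix $e$. Its measure $\mu_\Sys(B^e_\Sys)$ is the product $\pro(e)$ of the probabilities along $e$.

\begin{definition}
A \emph{search} of $\Sys$ is a finite set $T$ of its transitions. Let $V$ consist of $s_0$ and the sources and targets of the transitions in $T$. A PTS $\Sys'$ over $\AP$ \emph{extends} $T$ if it has initial state $s_0$, contains the states of $V$ with the same labels, and contains the transitions of $T$ with the same sources, targets and probabilities. The search \emph{has not found a violation} of $\phi$ if, in some extension, all execution paths satisfy $\phi$.
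\end{definition}

As in the examples of \cite{CB12}, the label of $s_0$ counts as known even if $T$ is empty.

\begin{definition}
Let $\mathcal{B}^\phi_{\Sys'}(T)$ be the union of those cylinders $B^e_{\Sys'}$ with $e\in T^*$ in which all execution paths satisfy $\phi$. The \emph{progress} of $T$ for $\phi$ is
\[
\prog_\Sys(T,\phi)=\inf\{\,\mu_{\Sys'}(\mathcal{B}^\phi_{\Sys'}(T))\mid \Sys'\text{ extends }T\,\}.
\]
\end{definition}

For $s\in V$, let $\out(s)$ be the total probability of the transitions of $T$ with source $s$. We call $s$ \emph{open} if $\out(s)<1$.

LTL formulae are built from true, atomic propositions, $\neg$, $\wedge$, $\nxt$ and $\until$, and the other operators are abbreviations. The formulae of LTL$_+$ are built from true, false, atomic propositions, $\wedge$, $\vee$, $\nxt$, $\until$ and the release operator $\release$, so that they may also use $\always$. Let $\Sys_T$ be the extension of $T$ in which each open state $s$ moves with probability $1-\out(s)$ to a sink labelled $\emptyset$. The algorithm of \cite[Section~5]{CB12} rests on the following result.

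\begin{theorem}[Cormie-Bowins and Van Breugel]\label{thm:source}
If $\phi$ is an LTL$_+$ formula and $T$ has not found a violation of $\phi$, then $\prog_\Sys(T,\phi)$ is the probability of $\phi$ in $\Sys_T$.
\end{theorem}

In all algorithmic statements, the probabilities in $T$ are rational, and $\|T\|$ is the number of bits needed to write down $V$ and $T$ with their labels and probabilities. The product of all denominators is at most $2^{\|T\|}$. Hence, all the numbers $\pro(t)$ for $t\in T$, and $1-\out(s)$ for open $s$, are at least $2^{-\|T\|}$.

\section{Negation and Conclusive Paths}

Theorem~\ref{thm:source} cannot be carried over to LTL by choosing a better extension than $\Sys_T$.

\begin{example}
Let the search consist of transitions with probability $\frac12$ from $s_0$ to $s_1$ and to $s_2$, and transitions with probability one from $s_1$ and $s_2$ to $s_3$. Let $a$ hold in $s_1$ only, and consider
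\[
\phi=(\nxt a\leftrightarrow\nxt^3 b)\vee\nxt^3 c.
\]
No violation has been found, since $s_3$ may lead to a sink labelled $\{c\}$. In every extension, the successor of $s_3$ is independent of the first transition, so $\phi$ has probability at least $\frac12$. Yet the progress is zero, as witnessed by an extension in which $s_3$ has successors labelled $\{b\}$ and $\emptyset$.
\end{example}

We look instead at the paths after which $\phi$ can no longer fail. An \emph{explored path} is a sequence of consecutive transitions of $T$. It may start in any state of $V$, and there is an empty path at each state. We write $\first(e)$ for its first state, $\last(e)$ for its last state if it is finite, and $\word(e)$ for the sequence of labels of the sources of its transitions.

\begin{definition}
For $s\in V$, the set $L(s)\subseteq\Sigma^\omega$ consists of
\begin{itemize}
\item the words $\word(e)$, where $e$ is an infinite explored path from $s$, and
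\item the words $\word(e)\lab(s')\rho$, where $e$ is a finite explored path from $s$ to an open state $s'$ and $\rho\in\Sigma^\omega$.
\end{itemize}
A finite explored path $e$ from $s_0$ is \emph{conclusive} if $\word(e)L(\last(e))\subseteq\phi$.
\end{definition}

Each $L(s)$ is nonempty, and
\begin{equation}\label{eq:nested}
\word(e)L(\last(e))\subseteq L(\first(e))
\end{equation}
for every finite explored path $e$. In particular, a finite explored path with a conclusive prefix is itself conclusive.

\begin{definition}
The \emph{walk} $W$ is the following random explored path. It starts in $s_0$. In state $s$, it takes each transition $t\in T$ with source $s$ with probability $\pro(t)$, and it halts with probability $1-\out(s)$.
\end{definition}

The walk gives a characterization of progress that does not mention extensions.

\begin{theorem}\label{thm:char}
For every search $T$ of a PTS $\Sys$ and every linear-time property $\phi$,
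\[
\prog_\Sys(T,\phi)=\Pr(W\text{ has a conclusive prefix}).
\]
\end{theorem}
\begin{proof}
Let $C$ be the set of conclusive paths without a proper conclusive prefix. The right-hand side equals $\sum_{e\in C}\pro(e)$. In each extension $\Sys'$, this sum is the measure of the disjoint union of the cylinders $B^e_{\Sys'}$ with $e\in C$.

An infinite path of $\Sys'$ from $s\in V$ either stays in $T$ or has a first transition outside $T$, and the source of that transition must be open. So its trace is in $L(s)$. Hence, the above union is contained in $\mathcal{B}^\phi_{\Sys'}(T)$.

It remains to give an extension for which the two sets coincide. The extension $\Sys^T$ has the states $V$ and, for each $\sigma\in\Sigma$, a new state labelled $\sigma$. Each new state moves uniformly to the new states, and each open state $s$ spreads the probability $1-\out(s)$ uniformly over them. The traces of $\Sys^T$ from $s\in V$ are exactly the words in $L(s)$. So the cylinder of an explored path $e$ from $s_0$ contains no violation of $\phi$ if and only if $e$ is conclusive.
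\end{proof}

\section{An Algorithm to Compute Progress Exactly}

From now on, $\phi$ is an LTL formula. Our algorithms first erase the atomic propositions that do not occur in $\phi$, which does not affect which paths are conclusive. Let $\phi_1,\ldots,\phi_k=\phi$ be the subformulae of $\phi$, each listed after its proper subformulae. We put
\[
Q=\{0,1\}^k,\qquad N=2^k,\qquad \Bad=\{\,q\in Q\mid q_k=0\,\}.
\]
We use the familiar evaluation of a formula from right to left.

\begin{definition}
The vector $\type(\rho)\in Q$ has a one in coordinate $i$ if and only if $\rho\models\phi_i$. For $\sigma\in\Sigma$ and $q\in Q$, the vector $r=f_\sigma(q)$ is defined by
\[
r_i=\begin{cases}
1&\text{if }\phi_i=\text{true}\\
[a\in\sigma]&\text{if }\phi_i=a\\
1-r_j&\text{if }\phi_i=\neg\phi_j\\
r_j\wedge r_l&\text{if }\phi_i=\phi_j\wedge\phi_l\\
q_j&\text{if }\phi_i=\nxt\phi_j\\
r_l\vee(r_j\wedge q_i)&\text{if }\phi_i=\phi_j\until\phi_l.
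\end{cases}
\]
For $s\in V$ and a finite explored path $e$ with $\word(e)=\sigma_1\ldots\sigma_m$, let
\[
Y_s=\{\,\type(\rho)\mid\rho\in L(s)\,\},\qquad
f_e=f_{\sigma_1}\circ\cdots\circ f_{\sigma_m},\qquad
I(e)=f_e(Y_{\last(e)}).
\]
\end{definition}

\begin{proposition}\label{prop:types}
\leavevmode
\begin{itemize}
\item[(a)] A finite explored path $e$ from $s_0$ is conclusive if and only if $I(e)\cap\Bad=\emptyset$.
\item[(b)] $I(ee')=f_e(I(e'))\subseteq I(e)$ for every finite explored path $ee'$.
\item[(c)] The sets $Y_s$ can be computed in time $2^{O(|\phi|^2)}\poly(\|T\|)$.
\end{itemize}
\end{proposition}
\begin{proof}
The semantics of LTL gives $\type(\sigma\rho)=f_\sigma(\type(\rho))$. So $I(e)$ is the set of types of the words in $\word(e)L(\last(e))$. This proves (a) and, with (\ref{eq:nested}), also (b).

We have $q\in Y_s$ if and only if some path of $\Sys^T$ from $s$ satisfies $\bigwedge_{q_i=1}\phi_i\wedge\bigwedge_{q_i=0}\neg\phi_i$. This formula has length $O(|\phi|^2)$. Whether a finite system has a path that satisfies a formula $\psi$ can be decided in time $2^{O(|\psi|)}$ times a polynomial in the size of the system \cite{VW86}. This proves (c).
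\end{proof}

A subset construction now computes the progress.

\begin{theorem}\label{thm:exact}
For every search $T$ and LTL formula $\phi$, the number $\prog_\Sys(T,\phi)$ is rational and can be computed in time $2^{2^{O(|\phi|)}}\poly(\|T\|)$.
\end{theorem}
\begin{proof}
After the prefix $e$ of the walk, record the pair $(\last(e),f_e^{-1}(\Bad))$. The first pair is $(s_0,\Bad)$, and a transition from $s$ to $s'$ changes $(s,A)$ into $(s',f_{\lab(s)}^{-1}(A))$. Together with a state for halting, the pairs form a Markov chain with $|V|2^N+1$ states. By Theorem~\ref{thm:char} and Proposition~\ref{prop:types}, the progress is the probability of reaching a pair $(s,A)$ with $A\cap Y_s=\emptyset$. Reachability probabilities are rational and computable in time polynomial in the size of the chain \cite[Section~10.1.1]{BK08}.
\end{proof}

\section{The Complexity of Computing Progress}

Next, we show that each of the two conditions of Theorem~\ref{thm:source} matters for the complexity of exact computation. Let $\psi$ be an LTL formula whose atoms are the letters of a finite alphabet $\Delta$, interpreted over $\Delta^\omega$. A word $u\in\Delta^*$ is a \emph{bad prefix} of $\psi$ if no word in $u\Delta^\omega$ satisfies $\psi$. We use two known results.
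\begin{itemize}
\item Deciding whether $\psi$ has no bad prefix, that is, whether it is a liveness property, is EXPSPACE-complete (\cite[Proposition~6]{DMW15}; see also \cite{KV15}).
\item Deciding whether an LTL formula has positive probability in a finite Markov chain is in PSPACE \cite{CY95}.
\end{itemize}
Below, the absence of a violation is a promise about the input.

\begin{theorem}\label{thm:hard}
Deciding whether $\prog_\Sys(T,\phi)>0$ for a search $T$ and an LTL formula $\phi$ is in EXPSPACE. The problem is
\begin{itemize}
\item[(a)] EXPSPACE-hard for LTL formulae and searches that have not found a violation,
\item[(b)] EXPSPACE-hard for LTL$_+$ formulae and arbitrary searches, and
\item[(c)] PSPACE-complete for LTL$_+$ formulae and searches that have not found a violation.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:char}, the progress is positive if and only if a conclusive path exists. One can guess such a path while storing only the sets $Y_s$ and the current pair from the proof of Theorem~\ref{thm:exact}. Savitch's theorem gives membership in EXPSPACE.

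For the lower bounds, take an alphabet $\Delta$ and let $\AP=\Delta\cup\{a\}$ with $a\notin\Delta$. We use a state $s_0$ labelled $\{a\}$ and, for each $\alpha\in\Delta$, a state $s_\alpha$ labelled $\{a,\alpha\}$. In traces we abbreviate this label to $\alpha$. There is a transition from every state to every $s_\alpha$. In the search $T_1$, each has probability $1/|\Delta|$, so no state is open. In the search $T_2$, each has probability $1/(|\Delta|+1)$, so all states are open. The finite explored paths $e_u$ from $s_0$ correspond to the words $u\in\Delta^*$. The set $\word(e_u)L(\last(e_u))$ is $\{a\}u\Delta^\omega$ for $T_1$ and $\{a\}u\Sigma^\omega$ for $T_2$. The search $T_2$ has not found a violation of any formula with the disjunct $\always a$, since the missing probability can be sent to a sink labelled $\{a\}$.

(a) Let $\mathit{one}$ say that exactly one proposition of $\Delta$ holds. Given $\psi$, use $T_2$ and
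\[
\phi=\always a\vee\nxt(\always\mathit{one}\rightarrow\neg\psi).
\]
If $u$ is a bad prefix of $\psi$, then all words in $\{a\}u\Sigma^\omega$ satisfy the second disjunct. Otherwise, some word $u\alpha_1\alpha_2\ldots$ satisfies $\psi$, and then $\{a\}u\{\alpha_1\}\{\alpha_2\}\ldots$ violates $\phi$. So $e_u$ is conclusive if and only if $u$ is a bad prefix. Hardness follows, as EXPSPACE is closed under complement.

(b) In $\neg\psi$, push the negations to the atoms, using $\vee$ and $\release$, and replace each $\neg\alpha$ by the disjunction of the other letters. The result $\psi'$ is in LTL$_+$ and is equivalent to $\neg\psi$ over $\Delta^\omega$. For $T_1$ and $\phi=\nxt\psi'$, the path $e_u$ is again conclusive if and only if $u$ is a bad prefix.

(c) Membership follows from Theorem~\ref{thm:source} and \cite{CY95}. For hardness, take a deterministic Turing machine with a polynomial space bound, and an input. We encode the computation in the usual way (compare \cite{SC85}) as a word $c_0c_1\ldots=\#C_0\#C_1\ldots$ over an alphabet $\Delta$. Each block $\#C_j$ has the same polynomial length $m\geq2$, and a halting configuration is repeated forever. There is a function $g:\Delta^3\to\Delta$ with $c_{j+m+1}=g(c_j,c_{j+1},c_{j+2})$ for all $j$. Let $\mathit{acc}$ be the disjunction of the letters that contain the accepting state, and let
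\[
\mathit{step}=\bigvee_{\alpha,\beta,\gamma\in\Delta}\bigl(\alpha\wedge\nxt\beta\wedge\nxt^2\gamma\wedge\nxt^{m+1}g(\alpha,\beta,\gamma)\bigr),
\qquad
\chi=\Bigl(\bigwedge_{j=0}^{m}\nxt^jc_j\Bigr)\wedge(\mathit{step}\until\mathit{acc}).
\]
Use $T_2$ and the LTL$_+$ formula $\phi=\always a\vee\nxt\chi$. If $c_j$ is an accepting letter, then $e_u$ is conclusive for $u=c_0\ldots c_{j+m}$. Conversely, if $e_u$ is conclusive then $u\emptyset^\omega\models\chi$. Let $j$ be a position that witnesses the until formula. By induction on the position, $u$ starts with $c_0\ldots c_{j+m}$. So $c_j$ is an accepting letter.
\end{proof}

An approximation of the progress within a constant factor reveals whether it is positive, and is therefore EXPSPACE-hard as well. We will see that one minus the progress behaves differently.

\section{Random Compositions of Cascade Maps}

In this section, we show how to sample a long random composition of maps such as the $f_\sigma$. The results apply to $Q=\{0,1\}^k$ and $N=2^k$ for any $k\geq1$. They depend on the following structure.

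\begin{definition}
A map $z:Q\to Q$ is a \emph{cascade map} if, for each $i$, the bit $z(q)_i$ depends only on $q_1,\ldots,q_i$ and, whenever $q_1,\ldots,q_{i-1}$ are fixed, the function $q_i\mapsto z(q)_i$ is the identity or a constant.
\end{definition}

Cascade maps are closed under composition. Three cascade maps acting side by side form a cascade map on $Q^3=\{0,1\}^{3k}$. We write $p\equiv_i q$ if $p$ and $q$ agree in the first $i$ coordinates. Each cascade map $z$ has the following two properties.
\begin{itemize}
\item[(C1)] If $p\equiv_i q$ then $z(p)\equiv_i z(q)$.
\item[(C2)] If $p\equiv_{i-1}q$ and $z(p)_i\neq p_i$ then $z(p)\equiv_i z(q)$.
\end{itemize}
In (C2), the function on coordinate $i$ is not the identity, so it is a constant.

\begin{proposition}\label{prop:cascade}
Each $f_\sigma$ is a cascade map. Each nonempty $Y\subseteq Q$ is the image of a cascade map $g_Y$, which can be computed in time $\poly(N)$.
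\end{proposition}
\begin{proof}
By induction on $i$, the bit $r_i$ in the definition of $f_\sigma$ depends only on $q_1,\ldots,q_i$. Only the clause for until uses $q_i$, and for fixed $r_j$ and $r_l$ it is the identity or a constant.

We build $r=g_Y(q)$ from left to right. Let $r_i=q_i$ if $r_1\ldots r_{i-1}q_i$ is a prefix of an element of $Y$, and let $r_i=1-q_i$ otherwise. If both values of the bit give such a prefix, this is the identity. Otherwise exactly one does, and it is a constant. The map takes its values in $Y$ and fixes each element of $Y$.
\end{proof}

We first study what happens to a composition if its factors are occasionally replaced by other maps.

\begin{definition}
A pair $(Z,Z')$ of jointly distributed random cascade maps is \emph{$\eta$-close} if, for all $p,q\in Q$,
\[
\Pr(Z(p)=q,\ Z\neq Z')\leq\eta\Pr(Z(p)=q),
\]
and the same holds with $Z$ and $Z'$ exchanged.
\end{definition}

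The bound below does not depend on the expected number of factors. It is also relative, so that it remains useful for rare outcomes $q$.

\begin{proposition}\label{prop:stable}
Let $(Z_1,Z_1'),(Z_2,Z_2'),\ldots$ be identically distributed $\eta$-close pairs, and let $(Z_*,Z_*')$ be another $\eta$-close pair. Let $\Gamma$ be a random natural number with $\Pr(\Gamma\geq m)=\kappa^m$, where $0\leq\kappa<1$. Assume that the pairs and $\Gamma$ are independent. Put
\[
F=Z_*\circ Z_\Gamma\circ\cdots\circ Z_1\qquad\text{and}\qquad F'=Z_*'\circ Z_\Gamma'\circ\cdots\circ Z_1'.
\]
Then, for all $p,q\in Q$,
\[
\Pr(F(p)=q,\ F'(p)\neq q)\leq(N+2)^k\,\eta\,\Pr(F(p)=q).
\]
\end{proposition}
\begin{proof}
Under $\Pr_p$, let $X_0=X_0'=p$, $X_j=Z_j(X_{j-1})$ and $X_j'=Z_j'(X_{j-1}')$. For a sequence $\pi=p_0\ldots p_m$ of vectors, define
\[
w(\pi)=\kappa^m{\Pr}_{p_0}(X_0\ldots X_m=\pi),\qquad
w_i(\pi)=\kappa^m{\Pr}_{p_0}(X_0\ldots X_m=\pi,\ X_m'\not\equiv_i p_m).
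\]
We extend $w$ and $w_i$ to sets of sequences by summation. The sums are finite because $\kappa<1$. A set $\Pi$ has \emph{$i$-error at most $c$} if $w_i(\Pi)\leq c\,w(\Pi)$. Such a bound is preserved by disjoint unions. A single step $\{rr'\}$ has $i$-error at most $\eta$.

If $\pi'$ starts where $\pi$ ends, let $\pi\cdot\pi'$ be the result of gluing them at the common vector. Then
\[
w(\pi\cdot\pi')=w(\pi)w(\pi')\qquad\text{and}\qquad
w_i(\pi\cdot\pi')\leq w_i(\pi)w(\pi')+w(\pi)w_i(\pi').
\]
Indeed, if $X$ and $X'$ agree in the first $i$ coordinates at the end of $\pi$, then by (C1) these coordinates continue as if both processes were restarted from the same vector. So bounds on the $i$-error add up under the gluing of sets, provided that each glued sequence arises only once. This is the case in all uses below.

For $S\subseteq Q$ and $p,q\in S$, let $\Pi_S(p,q)$ be the set of sequences from $p$ to $q$ that stay in $S$. Let $c_0=0$ and $c_i=(N+1)(c_{i-1}+1)$. We prove by induction on $i$ that every $\Pi_S(p,q)$ has $i$-error at most $c_i\eta$, for every distribution of $\eta$-close pairs. In particular, the induction hypothesis also applies with $X$ and $X'$ exchanged. The case $i=0$ is trivial. Let $i\geq1$ and $\alpha=(c_{i-1}+1)\eta$. We proceed in four steps.

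\emph{Step 1. If $r'_i\neq r_i$, then $\Pi_S(p,r)\cdot\{rr'\}$ has $i$-error at most $\alpha$.}
Suppose that the processes agree in the first $i-1$ coordinates before the last step, and that they use the same map in that step. By (C2), they then agree in the first $i$ coordinates after it. Failure of the first condition accounts for at most a fraction $c_{i-1}\eta$ of the weight, by induction. Failure of the second accounts for at most a fraction $\eta$.

\emph{Step 2. If coordinate $i$ is constant on $S$, then $\Pi_S(p,p)$ has $i$-error at most $2\alpha-\eta$.}
Let $\tau$ and $\tau'$ be the first times, possibly infinite, at which coordinate $i$ of $X$ and of $X'$ changes. Apply Step~1, with the processes exchanged, to the set $\{\,r\in Q\mid r_i=p_i\,\}$, and sum over all $r$ inside and all $r'$ outside this set. This gives
\begin{equation}\label{eq:first}
{\Pr}_p(\tau'\leq\Gamma,\ \tau'<\tau)
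\leq{\Pr}_p(\tau'\leq\Gamma,\ X_{\tau'}\not\equiv_i X'_{\tau'})
\leq\alpha\,{\Pr}_p(\tau'\leq\Gamma)\leq\alpha.
\end{equation}
Call $m$ a \emph{return} if $m\leq\Gamma$ and $X_0\ldots X_m\in\Pi_S(p,p)$. Zero is a return. Let $\ell$ be the last return, and let $\beta=\Pr_p(\ell=0)$. Given that $m$ is a return, and given the first $m$ pairs of maps, the probability that $\ell=m$ is $\beta$, because the later pairs are independent of these and $\Gamma$ is memoryless. Summing over $m$, we obtain $\beta\,w(\Pi_S(p,p))=1$ and
\[
\beta\sum_{m\geq0}{\Pr}_p\bigl(m\text{ is a return},\ (X_m')_i\neq p_i\bigr)
={\Pr}_p\bigl((X_\ell')_i\neq p_i\bigr)\leq\alpha.
\]
The inequality follows from (\ref{eq:first}), since the last event implies $\tau'\leq\ell$, whereas $\ell<\tau$ and $\ell\leq\Gamma$. So a disagreement in coordinate $i$ accounts for at most a fraction $\alpha$ of the weight of $\Pi_S(p,p)$. By induction, a disagreement in an earlier coordinate accounts for at most a fraction $c_{i-1}\eta=\alpha-\eta$.

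\emph{Step 3. If coordinate $i$ is constant on $S$, then $\Pi_S(p,q)$ has $i$-error at most $2\alpha|S|\leq\alpha N$.}
We use induction on $|S|$. Step~2 covers $q=p$. If $q\neq p$, we cut each sequence at its last visit to $p$. This shows that $\Pi_S(p,q)$ is the disjoint union, over $r\in S\setminus\{p\}$, of the sets
\[
\Pi_S(p,p)\cdot\{pr\}\cdot\Pi_{S\setminus\{p\}}(r,q).
\]
Each has $i$-error at most $(2\alpha-\eta)+\eta+2\alpha(|S|-1)$.

\emph{Step 4. For arbitrary $S$, the set $\Pi_S(p,q)$ has $i$-error at most $\alpha+\alpha N=c_i\eta$.}
Let $S'=\{\,r\in S\mid r_i=q_i\,\}$. Step~3 covers the sequences that stay in $S'$. We cut the others at the last change of coordinate $i$. They form the disjoint union, over $r\in S\setminus S'$ and $r'\in S'$, of the sets
\[
\Pi_S(p,r)\cdot\{rr'\}\cdot\Pi_{S'}(r',q),
\]
and Steps~1 and~3 give the bound. This completes the induction.

Taking $S=Q$ and $i=k$, and multiplying the weights by $1-\kappa$, we get
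\[
{\Pr}_p(X_\Gamma=r,\ X_\Gamma'\neq r)\leq c_k\eta\,{\Pr}_p(X_\Gamma=r).
\]
If $F(p)=q$ and $F'(p)\neq q$, then $X_\Gamma\neq X'_\Gamma$ or $Z_*\neq Z_*'$. Hence, the probability of this event is at most
\[
\sum_{r\in Q}(c_k\eta+\eta)\,{\Pr}_p(X_\Gamma=r)\Pr(Z_*(r)=q)=(c_k+1)\,\eta\,\Pr(F(p)=q).
\]
Finally, $c_i+1\leq(N+2)(c_{i-1}+1)$, so $c_k+1\leq(N+2)^k$.
\end{proof}

No such bound holds for arbitrary maps.

\begin{example}
Let $k=1$. Let $Z$ be the identity or negation, each with probability $\frac12$, and let $Z'$ be the other of these two maps with probability $\eta\in(0,\frac12)$. The pair satisfies the inequalities that define $\eta$-closeness. As $\kappa$ tends to one, the probability that the two compositions differ tends to $\frac12$, however small $\eta$ is.
\end{example}

We now turn to compositions that are produced by a Markov chain.

\begin{definition}
A \emph{generator} has finitely many states, among which are an initial state and a different final state $\bot$. Each non-final state has a rational probability distribution on \emph{moves} $(z,s')$, where the \emph{label} $z$ is a cascade map and $s'$ is the next state. The state $\bot$ must be reachable from every state. The \emph{output} is the random map $z_1\circ\cdots\circ z_m$, where $z_1,\ldots,z_m$ are the labels of a run from the initial state to $\bot$. The \emph{size} is the length of the binary description, in which labels are given as tables.
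\end{definition}

We will shorten the runs by repeatedly merging two moves into one. Since this multiplies the number of labels, we also need a way to discard labels. For $v\in Q^3$, we write $z(v)$ for the result of applying $z$ to each of the three components. For a measure $\nu$ on cascade maps, we put $\nu[z,v]=\nu(\{\,z'\mid z'(v)=z(v)\,\})$. The point mass at $z$ is denoted by $\mathbf{1}_z$.

\begin{definition}
Let $\nu$ be a distribution on cascade maps with at least two maps in its support. The \emph{importance} of a map $z$ in the support is $\max_{v\in Q^3}\nu(z)/\nu[z,v]$. Let $x$ and $y$ be the two maps of least importance, with ties broken arbitrarily, and let $c=\min(\nu(x),\nu(y))$. A \emph{thinning step} tosses a fair coin and replaces $\nu$ by one of
\[
\nu^+=\nu+c\,\mathbf{1}_x-c\,\mathbf{1}_y\qquad\text{and}\qquad\nu^-=\nu-c\,\mathbf{1}_x+c\,\mathbf{1}_y.
\]
\end{definition}

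A thinning step never enlarges the support, and it shrinks the support with probability at least $\frac12$. Its first-order effect on the output cancels on average. We bound the remaining effect by applying Proposition~\ref{prop:stable} twice. Let
\[
\Lambda=64N^{14}(N^3+2)^{6k}=2^{O(k^2)}.
\]

\begin{proposition}\label{prop:thin}
Fix a generator, states $s$ and $s'$ with a move from $s$ to $s'$, and a set $\mathcal{E}$ of maps. Let $h(\nu)$ be the probability that the output is in $\mathcal{E}$ when the label of each move from $s$ to $s'$ is drawn from $\nu$ and the rest of the generator is unchanged. If the support of $\nu$ has $M\geq8N^6$ elements, then
\[
\left|\frac{h(\nu^+)+h(\nu^-)}{2}-h(\nu)\right|\leq\frac{\Lambda}{M^2}.
\]
\end{proposition}
\begin{proof}
For fixed $v$, the sum of $\nu(z)/\nu[z,v]$ over the support is the number of distinct values $z(v)$, which is at most $N^3$. So the importances add up to at most $N^6$. Those of $x$ and $y$ are therefore at most $N^6/(M-1)\leq\lambda$, where $\lambda=2N^6/M\leq\frac14$. Let $\eta=2\lambda$, and let $\nu_0=\nu-c\,\mathbf{1}_x-c\,\mathbf{1}_y$, which is a nonnegative measure of mass $1-2c$. For $z\in\{x,y\}$ and $v\in Q^3$,
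\begin{equation}\label{eq:cover}
\nu_0[z,v]\geq\frac c\lambda-2c\geq\frac c\eta.
\end{equation}

We define four random maps $z^{ab}$, for $a,b\in\{0,1\}$, on one probability space.
\begin{itemize}
\item For each $z$, with probability $\nu_0(z)$, all four are equal to $z$.
\item With probability $c$, we have $z^{ab}=x$ for $a=1$ and $z^{ab}=y$ for $a=0$.
\item With probability $c$, we have $z^{ab}=x$ for $b=1$ and $z^{ab}=y$ for $b=0$.
\end{itemize}
Then $z^{11}$ has distribution $\nu^+$, the map $z^{00}$ has distribution $\nu^-$, and the other two have distribution $\nu$. Write $\bar a=1-a$ and $\bar b=1-b$. For all $a$ and $b$, the pairs
\begin{equation}\label{eq:pairs}
\bigl(z^{ab},\,z^{\bar ab}\bigr)\qquad\text{and}\qquad
\bigl((z^{ab},z^{\bar ab},z^{ab}),\ (z^{a\bar b},z^{\bar a\bar b},z^{a\bar b})\bigr)
\end{equation}
of cascade maps, on $Q$ and on $Q^3$ respectively, are $\eta$-close. Indeed, the members of the first pair differ only in the second case above, and those of the second pair only in the third. That case has probability $c$, and in it one member acts as $x$ on all components and the other as $y$. By (\ref{eq:cover}), the first case produces the same image of any given vector with probability at least $c/\eta$.

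Now run the generator, drawing an independent copy of the quadruple at each move from $s$ to $s'$ and sharing all other labels. This couples four outputs. They coincide if the run has no move from $s$ to $s'$, so we condition on the number $m$ of such moves being positive. The outputs then have the form $A\circ O^{ab}\circ B$, where
\[
O^{ab}=z_1^{ab}\circ(G_2\circ z_2^{ab})\circ\cdots\circ(G_m\circ z_m^{ab}).
\]
Here $A$, $G_j$ and $B$ are the compositions of the labels before, between and after these moves. By the strong Markov property, we may take $m$, the maps $G_j$ and the quadruples to be independent, with the $G_j$ identically distributed and with $m-1$ distributed as $\Gamma$ in Proposition~\ref{prop:stable}. The parameter $\kappa$ is the probability that a run from $s'$ contains a move from $s$ to $s'$. It is less than one because runs are almost surely finite.

Composing both members of an $\eta$-close pair on the left with the same independent random cascade map preserves $\eta$-closeness, as one sees by summing over the intermediate vector. So Proposition~\ref{prop:stable} applies to the compositions built from either pair in (\ref{eq:pairs}), where on $Q^3$ each $G_j$ acts on all three components. In both cases its constant is at most $C=(N^3+2)^{3k}$.

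Fix $a$, $b$ and $p,q\in Q$. Let
\[
X=(O^{ab}(p),O^{\bar ab}(p),O^{ab}(q))\qquad\text{and}\qquad
X'=(O^{a\bar b}(p),O^{\bar a\bar b}(p),O^{a\bar b}(q)).
\]
With $v$ ranging over the triples whose first two components differ,
\begin{align*}
\Pr\bigl(O^{ab}(p)\neq O^{\bar ab}(p),\ O^{ab}(q)\neq O^{a\bar b}(q)\bigr)
&\leq\sum_v\Pr(X=v,\ X'\neq v)\\
&\leq C\eta\sum_v\Pr(X=v)&&\text{[second pair]}\\
&=C\eta\,\Pr\bigl(O^{ab}(p)\neq O^{\bar ab}(p)\bigr)\\
&\leq(C\eta)^2&&\text{[first pair]}.
\end{align*}

Let $\iota^{ab}$ be the indicator of the event that the output with index $ab$ is in $\mathcal{E}$. The expectation of $\iota^{11}-\iota^{10}-\iota^{01}+\iota^{00}$ is $h(\nu^+)+h(\nu^-)-2h(\nu)$, and its absolute value never exceeds two. If it is nonzero, then $O^{0b}\neq O^{1b}$ for some $b$, and $O^{a0}\neq O^{a1}$ for some $a$. For these $a$ and $b$, the map $O^{ab}$ differs from both $O^{\bar ab}$ and $O^{a\bar b}$. A union bound over $a$, $b$, $p$ and $q$ shows that this happens with probability at most $4N^2(C\eta)^2=\Lambda/M^2$.
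\end{proof}

Because the series $\sum1/M^2$ converges, we can afford to thin a support of any size down to a moderate one. This yields the sampling algorithm.

\begin{theorem}\label{thm:sample}
Given a generator of size $b$ and $\delta\in(0,1)$, a randomized algorithm produces, in time $2^{O(k^2)}\poly(b,1/\delta)$, a map whose distribution is within total variation distance $\delta$ of that of the output.
\end{theorem}
\begin{proof}
Let the generator have $n$ states. From each state, $\bot$ is reached within $n$ moves with probability at least $2^{-bn}$. So the expected length of a run from any state is at most $H=n2^{bn}$. Let
\[
J=\lceil\log_2(4H/\delta)\rceil,\quad
m=\lceil8Jn^2\Lambda/\delta\rceil,\quad
R=b+(nm)^2,\quad
B=\lceil\log_2(4JHR/\delta)\rceil.
\]
The algorithm performs $J$ rounds, each consisting of three operations.
\begin{enumerate}
\item \emph{Rounding.} Round the probability of each move down to a multiple of $2^{-B}$. In each non-final state, give the lost probability to the move $(\mathrm{id},\bot)$.
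\item \emph{Thinning.} For each pair of states $s$ and $s'$ in turn, apply thinning steps to the conditional distribution of the label of a move from $s$ to $s'$, until at most $m$ labels are left.
\item \emph{Squaring.} In each non-final state, replace a single move by two consecutive moves, or by one if it ends in $\bot$, labelled with the composition of the labels.
\end{enumerate}
Finally, it draws one move from the initial state and returns its label.

Let $P$ be the original matrix of transition probabilities between the non-final states. Rounding can only decrease the entries of this matrix, thinning leaves it unchanged, and squaring squares it. So after $j$ squarings the matrix is entrywise at most $P^{2^j}$. Hence, we always have a generator, and its expected run length is at most $H$. Also, no state has more than $R$ moves at the start of a round.

Fix a set $\mathcal{E}$ of maps. We follow the probability that the output is in $\mathcal{E}$, averaged over the coins of the algorithm.
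\begin{itemize}
\item Squaring does not change it.
\item The runs before and after rounding can be coupled so that they separate with probability at most $R2^{-B}$ per move. So all roundings together change it by at most $JHR2^{-B}\leq\delta/4$.
\item While one distribution is being thinned, the expected number of steps at each support size $M$ is at most two. We have $M>m\geq8N^6$, so Proposition~\ref{prop:thin} applies to each step, conditionally on the earlier coins. The total change is at most $\sum_{M>m}2\Lambda/M^2\leq2\Lambda/m$. Over all pairs and rounds, it is at most $2Jn^2\Lambda/m\leq\delta/4$.
\item The returned label is the output of the last generator unless the drawn move fails to end in $\bot$. This has probability at most a row sum of $P^{2^J}$, which is at most $H2^{-J}\leq\delta/4$ by Markov's inequality.
\end{itemize}

Thinning keeps the probabilities of the moves multiples of $2^{-B}$, and after squaring they are multiples of $2^{-2B}$. The expected number of thinning steps is $O(JnR)$. So the expected running time is polynomial in $b$, $N$, $J$, $R$ and $B$, and hence is $2^{O(k^2)}\poly(b,1/\delta)$. If the algorithm exceeds $4/\delta$ times this bound, we stop it and return the identity. This adds at most $\delta/4$ to the distance.
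\end{proof}

\section{An Algorithm to Approximate Progress}

Sampling by itself only estimates a probability within an additive error. To get a relative error, we use the estimator of Karp, Luby and Madras \cite{KLM89}. It needs samples from a reweighted distribution, and we show that this distribution is again the output of a generator.

\begin{proposition}\label{prop:estimate}
Given a generator of size $b$ with output $F$, a set $A\subseteq Q$, and $\varepsilon,\delta\in(0,1)$, a randomized algorithm estimates $\Pr(F(Q)\cap A\neq\emptyset)$ within relative error $\varepsilon$, with probability at least $1-\delta$, in time $2^{O(k^2)}\poly(b,1/\varepsilon,\log(1/\delta))$.
\end{proposition}
\begin{proof}
Let $P_s(z,s')$ be the probability of the move $(z,s')$ in state $s$. Let $u(s,q)$ be the expected number of preimages of $q$ under the output of a run that starts in $s$. Then $u(\bot,q)=1$ and, for $s\neq\bot$,
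\begin{equation}\label{eq:linear}
u(s,q)=\sum_{(z,s')}P_s(z,s')\sum_{q'\in z^{-1}(q)}u(s',q').
\end{equation}
The difference $u'$ of two solutions vanishes at $\bot$ and satisfies
\[
\sum_q|u'(s,q)|\leq\sum_{(z,s')}P_s(z,s')\sum_q|u'(s',q)|.
\]
Since runs reach $\bot$ almost surely, iterating this inequality gives $u'=0$. So $u$ is the unique solution, and it can be computed exactly in time $\poly(b,N)$.

Let $c(z)=|z^{-1}(A)|$, and let $s_1$ be the initial state. Put $U=\Ex[c(F)]=\sum_{q\in A}u(s_1,q)$. If $U=0$, we return zero. Otherwise, we build a second generator. Its states are a new initial state, the pairs $(s,q)$ with $s\neq\bot$ and $u(s,q)>0$, and $\bot$, with which we identify all pairs $(\bot,q)$.
\begin{itemize}
\item For each $q\in A$, the initial state moves to $(s_1,q)$ with the identity as label and with probability $u(s_1,q)/U$.
\item For each move $(z,s')$ of $s$ and each $q'\in z^{-1}(q)$, the state $(s,q)$ moves to $(s',q')$ with label $z$ and probability $P_s(z,s')\,u(s',q')/u(s,q)$.
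\end{itemize}
Moves of probability zero are omitted, and the probabilities of equal moves are added. By (\ref{eq:linear}), this defines a distribution in each state.

Consider a run of the first generator from $s$, with probability $\pi$ and output $z$, together with a vector $q'\in z^{-1}(q)$. Applying the labels to $q'$ from right to left gives a run of the second generator from $(s,q)$. The product of the above probabilities along it telescopes to $\pi/u(s,q)$. By the definition of $u$, these contributions add up to one. So $\bot$ is reachable from every state, and the output $F^*$ of the second generator satisfies $\Pr(F^*=z)=\Pr(F=z)\,c(z)/U$. It follows that
\[
\Pr(F(Q)\cap A\neq\emptyset)=\Pr(c(F)>0)=U\,\Ex[1/c(F^*)].
\]

The function $z\mapsto1/\max(1,c(z))$ takes its values in $[1/N,1]$. We draw independent samples for the second generator by Theorem~\ref{thm:sample}, with distance $\varepsilon/(2N)$, and average this function over them. The mean of the average is within $\varepsilon/(2N)$ of $\Ex[1/c(F^*)]$. By Hoeffding's inequality, $O(N^2\varepsilon^{-2}\log(2/\delta))$ samples bring the average within $\varepsilon/(2N)$ of its mean with probability at least $1-\delta$. We return $U$ times the average. As $\Ex[1/c(F^*)]\geq1/N$, the relative error is then at most $\varepsilon$.
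\end{proof}

We return to the search $T$ and the formula $\phi$. The runs of a generator are finite, whereas the walk $W$ need not halt. We therefore determine when the walk can be cut off. Let
\[
n=|V|,\qquad D=n+nN^3,\qquad\xi=2^{-\|T\|}.
\]

\begin{definition}
A \emph{closed component} is a strongly connected component of the graph $(V,T)$ that has no open state and that no transition of $T$ leaves.
\end{definition}

From every state, one can reach an open state or a closed component. In a closed component, a short path settles whether the walk will ever become conclusive. The proof is the pair-merging argument known from synchronizing automata \cite{V08}.

\begin{proposition}\label{prop:settle}
Each closed component $K$ contains an explored path $d_K$ of length at most $nN^3$ such that $I(e\,d_K\,e')=I(e\,d_K)$ for every finite explored path of the form $e\,d_K\,e'$.
\end{proposition}
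\begin{proof}
We call $|I(d)|$ the rank of the path $d$, and use Proposition~\ref{prop:types}(b) throughout. If $d$ has the least rank among the paths in $K$, then the inclusion $I(de')\subseteq I(d)$ is an equality, because $de'$ lies in $K$ too. Applying $f_e$ gives $I(ede')=I(ed)$. So it suffices to find a short path of least rank.

Start with an empty path $d$ in $K$. Suppose that $d$ does not have least rank. Take a path of least rank and extend it within $K$ to a path $e$ that ends in $\first(d)$. Then $f_e(I(d))=I(ed)$ is smaller than $I(d)$, so $f_e(p)=f_e(q)$ for two distinct $p,q\in I(d)$. Now let $e$ be a shortest path in $K$ that ends in $\first(d)$ and satisfies $f_e(p)=f_e(q)$. The triples $(\first(e'),f_{e'}(p),f_{e'}(q))$, where $e'$ ranges over the suffixes of $e$, are distinct, since otherwise a part of $e$ could be cut out. So $e$ has fewer than $nN^2$ transitions. We replace $d$ by $ed$, which has a smaller rank. This can happen at most $N$ times.
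\end{proof}

This gives two bounds whose logarithms are only singly exponential in $|\phi|$. Let $\theta$ be the length of the shortest conclusive prefix of $W$, with $\theta=\infty$ if there is none. By Theorem~\ref{thm:char},
\[
1-\prog_\Sys(T,\phi)=\Pr(\theta=\infty).
\]

\begin{proposition}\label{prop:bounds}
\leavevmode
\begin{itemize}
\item[(a)] $\sum_{j\geq0}j\Pr(\theta=j)\leq D\xi^{-D}$.
\item[(b)] If $\Pr(\theta=\infty)>0$ then $\Pr(\theta=\infty)\geq\xi^{2D}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\zeta$ be the length of the shortest finite prefix of $W$ that is all of $W$ or ends with some $d_K$. From each state, fewer than $n$ transitions lead to an open state or to the start of some $d_K$. So, from each state, the walk halts or traverses some $d_K$ within the next $D$ steps with probability at least $\xi^D$. Hence, $\Ex[\zeta]\leq D\xi^{-D}$. If $\theta$ is finite, then $\theta\leq\zeta$ by Propositions~\ref{prop:types}(a) and~\ref{prop:settle}. This proves (a).

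Assume that $\Pr(\theta=\infty)>0$. Since $\zeta$ is almost surely finite, there is a path $ed$ from $s_0$ that is not conclusive, where $d$ is some $d_K$ or the empty path at an open state. Choose $q\in I(d)$ with $f_e(q)\in\Bad$. Replace $e$ by a shortest explored path from $s_0$ to $\first(d)$ with $f_e(q)\in\Bad$. The pairs $(\first(e'),f_{e'}(q))$ for its suffixes $e'$ are distinct, so it has fewer than $nN$ transitions. The path $ed$ is still not conclusive. With probability at least $\xi^{nN+nN^3}\geq\xi^{2D}$, the walk starts with $e\,d_K$ in the first case, or follows $e$ and halts in the second. In both cases $\theta=\infty$, in the first by Proposition~\ref{prop:settle}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given any search $T$ of a PTS $\Sys$ with rational probabilities, any LTL formula $\phi$, and $\varepsilon,\delta\in(0,1)$, returns a number $\hat v$ such that
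\[
(1-\varepsilon)\bigl(1-\prog_\Sys(T,\phi)\bigr)\leq\hat v\leq(1+\varepsilon)\bigl(1-\prog_\Sys(T,\phi)\bigr)
\]
with probability at least $1-\delta$. Its running time is
\[
2^{O(|\phi|^2)}\poly\bigl(\|T\|,1/\varepsilon,\log(1/\delta)\bigr).
\]
\end{theorem}
\begin{proof}
We may assume that $1/\varepsilon$ is an integer. Let
\[
v=1-\prog_\Sys(T,\phi),\qquad\beta=\xi^{2D},\qquad\gamma=\frac{\varepsilon\,\xi^{3D}}{8D}.
\]
We compute the sets $Y_s$ and build a generator with states $V\cup\{\bot\}$ and initial state $s_0$. The state $s\in V$ has
\begin{itemize}
\item for each $t\in T$ from $s$ to a state $s'$, the move $(f_{\lab(s)},s')$ with probability $(1-\gamma)\pro(t)$, and
\item the move $(g_{Y_s},\bot)$ with probability $1-(1-\gamma)\out(s)$, which is positive.
\end{itemize}
The labels are cascade maps by Proposition~\ref{prop:cascade}. The number $\gamma$ has $O(D\|T\|+\log(1/\varepsilon))$ bits, so the generator has size $\poly(N,\|T\|,\log(1/\varepsilon))$.

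A run of the generator follows the walk $W$, except that it is cut off independently with probability $\gamma$ before each step. Let $E$ be the prefix of $W$ that it follows. The output is $F=f_E\circ g_{Y_{\last(E)}}$, so $F(Q)=I(E)$. By Proposition~\ref{prop:types}(a), the number $v'=\Pr(F(Q)\cap\Bad\neq\emptyset)$ is the probability that $E$ is not conclusive. This happens exactly if $\theta=\infty$, or $\theta$ is finite and the walk is cut off after fewer than $\theta$ transitions. By Proposition~\ref{prop:bounds}(a),
\[
0\leq v'-v\leq\sum_{j\geq0}\gamma j\Pr(\theta=j)\leq\gamma D\xi^{-D}=\frac{\varepsilon\beta}{8}.
\]
We use Proposition~\ref{prop:estimate} to obtain an estimate $\tilde v$ of $v'$ within relative error $\varepsilon/4$. We return zero if $\tilde v<\beta/2$, and $\tilde v$ otherwise.

Assume that the estimate is accurate, which is so with probability at least $1-\delta$. If $v=0$, then $\tilde v\leq\frac54\cdot\frac\beta8<\frac\beta2$ and we return zero. Otherwise, $v\geq\beta$ by Proposition~\ref{prop:bounds}(b), and
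\[
\frac\beta2<\Bigl(1-\frac\varepsilon4\Bigr)v\leq\tilde v\leq\Bigl(1+\frac\varepsilon4\Bigr)\Bigl(1+\frac\varepsilon8\Bigr)v\leq(1+\varepsilon)v.
\]
The running time follows from Propositions~\ref{prop:types}(c) and~\ref{prop:estimate}, since $k=O(|\phi|)$.
\end{proof}

Thus, with probability at least $1-\delta$, the number $1-\hat v$ is within $\varepsilon$ of the progress, and $\hat v/(1-\varepsilon)$ bounds the probability that the full system violates $\phi$. The last example shows that one should not expect a running time that is also polynomial in $|\phi|$.

\begin{example}
By Theorem~\ref{thm:char}, $\prog_\Sys(\emptyset,\nxt\psi)$ is one if $\psi$ is valid and zero otherwise. Validity of LTL formulae is PSPACE-complete \cite{SC85}. So a randomized polynomial-time approximation, even with additive error $\frac13$, would imply that PSPACE equals BPP.
\end{example}

\section{Conclusion}

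The closest work is that of Cormie-Bowins and Van Breugel \cite{CB12}, which builds on \cite{ZB11}. We have answered their question about full LTL and proved their conjecture on PSPACE-hardness. Conclusive paths are a version, relative to the search, of the good prefixes of Kupferman and Vardi \cite{KV01}, and Theorem~\ref{thm:exact} uses the standard doubly exponential construction for such prefixes. Piribauer, Baier, Bertrand and Sankur \cite{PBBS21} proved the related result that checking Markov chains against LTL with one block of propositional quantifiers is EXPSPACE-complete. Our EXPSPACE lower bounds are inherited from the liveness problem \cite{DMW15,KV15}.

Randomized approximation has been used in probabilistic verification before, for example by Lassaigne and Peyronnet \cite{LP08}, who sample paths. Arenas, Croquevielle, Jayaram and Riveros \cite{ACJR21} approximate the number of words of a given length that a nondeterministic automaton accepts. The cost of these methods grows with the length of the paths or words, which in our setting can be exponential in $\|T\|$. Theorem~\ref{thm:sample} removes this dependence for cascade maps.

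Several ingredients of that theorem come from elsewhere. Cascades of two-state identity-reset automata go back to Krohn and Rhodes \cite{KR65}, and their connection with temporal logic is classical \cite{CPP93}. Our importances are sensitivities in the sense of Langberg and Schulman \cite{LS10}. Alternating squaring with sparsification, and analyzing unbiased sparsification steps one at a time, are ideas from solvers for linear systems \cite{PS14,KS16}. To our knowledge, Propositions~\ref{prop:stable} and~\ref{prop:thin}, which control the distribution of the entire composed map, and the resulting Theorems~\ref{thm:sample} and~\ref{thm:main} are new.

The algorithm of \cite{CB12} remains preferable where it applies. It is exact and deterministic, and its exponent is linear in $|\phi|$, whereas the exponent in Theorem~\ref{thm:main} is quadratic. Our constants are large, and we have not implemented the algorithm. We do not know whether the exponent can be made linear, which would require a better constant in Proposition~\ref{prop:stable} or a different approach, nor whether randomization can be avoided.

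\end{document}
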